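# A SHORT PROOF OF THE BACKWARD STABILITY OF THE NULL SPACE METHOD FOR EQUALITY CONSTRAINED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Cox and Higham showed that the null space method for minimizing $\|b-Ax\|_2$ subject to $Bx=d$, with $A$ of size $m\times n$ and $B$ of size $p\times n$, is stable in a mixed forward/backward sense. We give one short argument that covers all three variants of the method and has a stronger conclusion: the computed vector exactly solves a problem with the same $d$ and with small normwise relative changes in $A$, $b$ and $B$. We assume the standard model of floating point arithmetic, a unit roundoff that is small relative to the dimensions, Householder transformations in factored form, and no breakdown. Our constants are at least as good as those of Cox and Higham, except for the one they state for $\Delta A$ in the generalized QR variant when $p>m$. An example shows that in the standard model that constant is too small for $p\gg m$.

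*Key words:* Constrained least squares problem, null space method, backward stability, rounding error analysis, generalized QR factorization

*AMS subject classification:* 65F20, 65G50

## 1 The LSE problem.

Given $A\in\mathbb{R}^{m\times n}$, $B\in\mathbb{R}^{p\times n}$, $b\in\mathbb{R}^m$ and $d\in\mathbb{R}^p$, with $p\le n\le m+p$, the equality constrained least squares problem is

$$\text{LSE}:\qquad \min_{Bx=d}\|b-Ax\|_2. \tag{1.1}$$

It has exactly one solution under the usual conditions

$$\operatorname{rank}(B)=p,\qquad \operatorname{null}(A)\cap\operatorname{null}(B)=\{0\}. \tag{1.2}$$

Throughout, $q=n-p$. If $p=0$ or $q=0$, empty blocks and the operations on them are omitted.

The null space method for (1.1) is in use in three variants. Galligani and Laratta [6] analyzed one of them and obtained a bound involving the condition number of $B$. Cox and Higham [4] removed this dependence. Their main result is that the computed solution lies close to the exact solution of a nearby problem. They give separate proofs for two of the variants [4, Thms. 3.1, 3.4] and state that the third is similar. They also give a version with no error in the solution [4, Thm. 3.2], but its perturbations to $b$ and $d$ need not be small relative to those vectors. An account of these results is in [8, Sec. 20.9]. Related work includes a posteriori backward error bounds [5] and an analysis of iterative refinement [7]. We know of no simpler proof of the stability theorem than that in [4], and we have not found normwise backward stability of the method proved elsewhere.

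Our proof rests on two observations. First, the variants differ only in how they evaluate one vector, and a forward error bound for that vector suffices, because the factorization leaves a block of $A$ free to absorb the error. Second, the change of variables in the method need not be orthogonal, so it can absorb the error in the last step.

In both places we turn an error vector into a rank-one matrix. This device is classical: see Rigal and Gaches [10], and its use in [4, Lemma 3.3]. Multiplicative perturbations are also an established tool for least squares problems [3], and a comparable strengthening of mixed stability to backward stability is known for underdetermined systems [8, Chap. 21]. We use no result of [4]. The only results we quote are the textbook error bounds for Householder transformations, substitution and matrix–vector products.

Section 2 puts the three variants in a common form, and Section 3 proves the stability theorem. Section 4 treats the one constant in which our theorem is weaker than the statement in [4], and shows that the difference cannot be avoided in the standard model.

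## 2 The null space method.

The method first reduces $B^T$ to triangular form by $p$ Householder transformations, whose product is $Q=[\,Q_1\ \ Q_2\,]$. It then reduces $AQ_2$ by $q$ Householder transformations, starting from the last column; their product is $U=[\,U_1\ \ U_2\,]$. Here $Q_2$ and $U_2$ have $q$ columns, and

$$BQ=[\,S\ \ 0\,],\qquad U^TAQ_2=\begin{bmatrix}0\\ L\end{bmatrix}, \tag{2.1}$$

with $S$ and $L$ lower triangular. The conditions (1.2) say that $S$ and $L$ are nonsingular. The solution is obtained from

$$Sy_1=d,\qquad Ly_2=g:=U_2^T(b-AQ_1y_1),\qquad x=Qy,\quad y=\begin{bmatrix}y_1\\ y_2\end{bmatrix}. \tag{2.2}$$

The three variants, named as in [4], are three ways of bracketing $g$:

$$\begin{aligned}
&\text{GQR method [1]:} && g=U_2^Tb-\big(U_2^T(AQ_1)\big)y_1,\\
&\text{Method 2 [9, Chap. 20]:} && g=U_2^T\big(b-(AQ_1)y_1\big),\\
&\text{Method 3 [2, Sec. 5.1]:}\quad && g=U_2^T\big(b-A(Q_1y_1)\big).
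\end{aligned} \tag{2.3}$$

A product with $Q_1$, $Q_2$ or $U_2^T$ is formed by applying the whole sequence of transformations, padding with zeros or discarding components as needed.

The GQR method applies further transformations to complete the generalized QR factorization. These act only on the first $m-q$ rows of $U^TAQ$ and $U^Tb$, which are not used in computing $x$. They therefore have no effect on the result, even in floating point arithmetic, and we omit them.

The following lemma justifies the method. Note that $Z$ need not be orthogonal and that $W$ is arbitrary.

LEMMA 2.1. *Let $Z$, $S$ and $L$ be nonsingular, let $U_2$ have orthonormal columns, and suppose that*

$$BZ=[\,S\ \ 0\,],\qquad AZ=[\,W\ \ U_2L\,],\qquad Sy_1=d,\qquad Ly_2=U_2^T(b-Wy_1).$$

*Then $Zy$ is the unique solution of* (1.1).

PROOF. The vector $x=Zz$ is feasible if and only if $z_1=y_1$. Its residual is then $(b-Wy_1)-U_2Lz_2$, whose norm is least precisely when $Lz_2=U_2^T(b-Wy_1)$. □

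## 3 Error analysis.

We work in the standard model [8, Sec. 2.2], in which each arithmetic operation or square root returns

$$(\text{exact result})\times(1+\delta),\qquad |\delta|\le u, \tag{3.1}$$

with $u$ the unit roundoff. Hats denote computed quantities. We write $\widetilde\gamma_k=cku/(1-cku)$, where $c$ is an absolute constant that may change from one occurrence to the next. We assume that $(np+mq)u$ is small enough for every $\widetilde\gamma$ below to be at most $1/2$.

Three standard results are needed.

*Householder transformations* [8, Lemma 19.3, Thm. 19.4]. Let $\widehat T$ be the computed result of reducing $X\in\mathbb{R}^{k\times r}$, $k\ge r$, to triangular form by $r$ Householder transformations. There is an exactly orthogonal $P$ such that

$$\|\widehat T-P^TX\|_F\le\widetilde\gamma_{kr}\|X\|_F,\qquad \|fl(P^TY)-P^TY\|_F\le\widetilde\gamma_{kr}\|Y\|_F \tag{3.2}$$

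for every matrix or vector $Y$ to which the stored transformations are applied. The second bound also holds with $P$ in place of $P^T$.

*Substitution* [8, Thm. 8.5]. If $T$ is a nonsingular triangular matrix of order $k$, the computed solution of $Tz=v$ satisfies

$$T'\widehat z=v,\qquad |T'-T|\le\widetilde\gamma_k|T|. \tag{3.3}$$

In particular, $T'$ is triangular and nonsingular.

*Products* [8, Sec. 3.5]. If $M$ has $k$ columns, then

$$\|fl(Mv)-Mv\|_2\le\widetilde\gamma_k\|M\|_F\|v\|_2. \tag{3.4}$$

For a vector $v$ we put $v^+=v^T/(v^Tv)$, with $0^+=0$. If $\|w\|_2\le\epsilon\|v\|_2$, then $(wv^+)v=w$ and $\|wv^+\|_F\le\epsilon$.

THEOREM 3.1. *Let $\widehat x$ be computed by any of the three methods of Section 2, with the Householder transformations applied in factored form. Assume that there is no breakdown, that is, $\widehat S$ and $\widehat L$ are nonsingular. Then $\widehat x$ is the unique solution of*

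$$\min\{\,\|b+\Delta b-(A+\Delta A)x\|_2:(B+\Delta B)x=d\,\}$$

*for some perturbations satisfying*

$$\|\Delta A\|_F\le\widetilde\gamma_{np+mq}\|A\|_F,\qquad \|\Delta b\|_2\le\widetilde\gamma_{mq}\|b\|_2,\qquad \|\Delta B\|_F\le\widetilde\gamma_{np}\|B\|_F.$$

PROOF. Let $Q$ and $U$ be the exactly orthogonal matrices that (3.2) provides for the two reductions. By (3.3), $S'\widehat y_1=d$ and $L'\widehat y_2=\widehat g$ for nonsingular $S'$ and $L'$ close to $\widehat S$ and $\widehat L$. Adding the errors in (3.2) and (3.3) gives

$$\big\|[\,S'\ \ 0\,]-BQ\big\|_F\le\widetilde\gamma_{np}\|B\|_F,\qquad \|U_2L'-AQ_2\|_F\le\widetilde\gamma_{np+mq}\|A\|_F. \tag{3.5}$$

Every operation in (2.3) is linear in the intermediate results that it receives. So the error in evaluating $g$ from $\widehat y_1$ is the sum of the errors of the individual operations, each carried exactly through the later ones. Put $\sigma=\|A\|_F\|\widehat y_1\|_2$. By (3.1), (3.2) and (3.4), for any of the bracketings the contributions are at most

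- $\widetilde\gamma_{np}\,\sigma$ from the multiplication by $Q$,
- $\widetilde\gamma_n\,\sigma$ from the matrix–vector product,
- $\widetilde\gamma_1(\|b\|_2+\sigma)$ from the subtraction,
- $\widetilde\gamma_{mq}(\|b\|_2+\sigma)$ from the one or two multiplications by $U^T$.

Here earlier errors enlarge the norm bound for an operand by at most three factors $1+\widetilde\gamma$, which we absorb in $c$. The total is at most $\widetilde\gamma_{mq}\|b\|_2+\widetilde\gamma_{np+mq}\sigma$. Splitting the error vector in proportion to these two terms, we have

$$\widehat g=U_2^T(b-AQ_1\widehat y_1)+e+f,\qquad \|e\|_2\le\widetilde\gamma_{mq}\|b\|_2,\quad \|f\|_2\le\widetilde\gamma_{np+mq}\,\sigma. \tag{3.6}$$

Now set

$$Z=Q+(\widehat x-Q\widehat y)\,\widehat y^{\,+},\qquad W=AQ_1-U_2f\,\widehat y_1^{\,+}.$$

By (3.2), $\|\widehat x-Q\widehat y\|_2\le\widetilde\gamma_{np}\|\widehat y\|_2$. Hence $Z\widehat y=\widehat x$, $\|Z-Q\|_2\le\widetilde\gamma_{np}$ and $\|Z^{-1}\|_2\le2$. Define the perturbed data by

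$$B'Z=[\,S'\ \ 0\,],\qquad A'Z=[\,W\ \ U_2L'\,],\qquad b'=b+U_2e.$$

Then (3.6) reads $L'\widehat y_2=U_2^T(b'-W\widehat y_1)$. By Lemma 2.1, $\widehat x$ is the unique solution for the data $A'$, $b'$, $B'$, $d$.

Finally, $\|b'-b\|_2=\|e\|_2$, and for $C=A$ or $B$,

$$\|C'-C\|_F\le2\|C'Z-CZ\|_F\le2\|C'Z-CQ\|_F+2\widetilde\gamma_{np}\|C\|_F.$$

The stated bounds follow from (3.5) and $\|W-AQ_1\|_F\le\widetilde\gamma_{np+mq}\|A\|_F$. □

The mixed stability results of [4] assert that $\widehat x=\overline x+\Delta\overline x$, where $\overline x$ solves a perturbed problem and $\|\Delta\overline x\|_2\le\widetilde\gamma_{np}\|\overline x\|_2$. Theorem 3.1 allows $\Delta\overline x=0$. It thus contains [4, Thm. 3.4], for Methods 2 and 3, in all dimensions.

For the GQR method, [4, Thms. 3.1, 3.2] have the constant $\widetilde\gamma_{np}$ for $\Delta B$, and $\widetilde\gamma_{mn}$ for $\Delta b$ and $\Delta A$. We always have $mq\le mn$, and $np+mq\le2mn$ when $p\le m$. So for $p\le m$, and in particular for $m\ge n$, both theorems follow exactly as stated. The perturbation to $d$ and the additional perturbation to $b$ in [4, Thm. 3.2] are unnecessary. For $p>m$ both follow with $\widetilde\gamma_{mn+np}$ as the constant for $\Delta A$; Section 4 shows that this amendment is needed.

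The proof is shorter than those in [4] because the rounding errors in $g$ are never attributed to the individual operands. That attribution depends on the bracketing. In [4] it calls for a second form of the model (3.1) in the case of the GQR method, and for a separate lemma and proof in the case of Method 2.

The way in which $Q$ and $U$ are applied enters only through (3.2). The proof therefore also covers implementations that form these matrices explicitly, as allowed in [4], with whatever constants (3.2) has for them. The routine estimate for an explicitly formed matrix of order $k$ carries an extra factor $k^{1/2}$.

## 4 The constant in the bound for $\Delta A$.

Forming $AQ$ takes $p$ transformations of order $n$, and so incurs an error bounded by $\widetilde\gamma_{np}\|A\|_F$. This term is retained in [4, Thm. 3.4], but in [4, (3.3)] it is merged into $\widetilde\gamma_{mn}\|A\|_F$. We show that when $p\gg m$ no other choice of perturbations can dispose of it.

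Let $m=2$ and $n=p+1$, let $e_j$ be the $j$th column of $I_n$, and take

$$A=\begin{bmatrix}e_1^T\\ e_1^T\end{bmatrix},\qquad b=\begin{bmatrix}1\\-1\end{bmatrix},\qquad B=[\,0\ \ I_p\,],\qquad d=0. \tag{4.1}$$

These data satisfy (1.2). In this section $p\ge1$ is fixed and $u\to0$.

THEOREM 4.1. *There are rounding errors consistent with* (3.1) *for which each of the three methods, applied to* (4.1)*, computes an $\widehat x$ of norm $O(u)$ with the following property. Suppose that $\widehat x=\overline x+O(u^2)$, where $\overline x$ solves an LSE problem whose data differ from* (4.1) *by*

$$\|\Delta A\|_F\le\eta\|A\|_F,\quad \|\Delta b\|_2\le\eta\|b\|_2,\quad \Delta B=O(u),\quad \Delta d=O(u^2),$$

*with $\eta=O(u)$. Then $\eta\ge npu/8+O(u^2)$.*

PROOF. With $\operatorname{sign}(0)=1$, the $j$th transformation in the reduction of $B^T$ is $I-v_jv_j^T$, where $v_j=e_j+e_{j+1}$, and it is applied to components $j,\dots,n$. An inner product with $v_j$, summed from left to right, involves $n-j$ additions. Take $\delta=u$ in these additions when the first row of $AQ$ is formed, and $\delta=0$ in all other operations.

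Before step $j$, components $j,\dots,n$ of that row are $t_j,0,\dots,0$, with $t_1=1$. The step gives $t_{j+1}=-(1+u)^{n-j}t_j$. Hence

$$fl(AQ_2)=\pm[\,\tau\ \ 1\,]^T,\qquad \tau=(1+u)^{np/2}.$$

Since $\widehat y_1=0$, the remaining steps minimize $\|b-fl(AQ_2)y_2\|_2$ exactly, and so

$$\|\widehat x\|_2=\frac{\tau-1}{\tau^2+1}=\frac{npu}{4}+O(u^2).$$

The feasible set of the perturbed problem is a line $\{x_0+sz\}$, where $x_0=O(u^2)$ and $z=e_1+O(u)$ is a unit vector. Put $w=(A+\Delta A)z=[\,1\ \ 1\,]^T+O(u)$. Using $b^TA=0$, we obtain

$$\|\overline x\|_2=\frac{|w^T(b+\Delta b)|}{w^Tw}+O(u^2)=\frac{|b^T\Delta A\,z+w^T\Delta b|}{w^Tw}+O(u^2)\le2\eta+O(u^2).$$

Comparing $\|\widehat x\|_2$ with $\|\overline x\|_2$ gives the result. □

Because $\widehat x=O(u)$, either of [4, Thms. 3.1, 3.2], read literally, would supply such perturbations with $\eta=\widetilde\gamma_{2n}+O(u^2)=2cnu+O(u^2)$. This is impossible once $p>16c$. The term $np$ in Theorem 3.1 therefore cannot be dropped.

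The example has rounding errors in additions of zero, which (3.1) permits but IEEE arithmetic does not commit. It shows what can be proved in the standard model, which is the setting of both [4] and this paper. We do not decide whether the smaller constant holds in IEEE arithmetic. The practical error bound of [4, Sec. 5] is unaffected, since it replaces every $\widetilde\gamma$ by $u$.
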